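# Three Regimes of Generalization Below the Edge of Stability on Unions of Low-Dimensional Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Cloninger, Parhi and Wang proved that two-layer ReLU networks below the edge of stability have generalization gap $\tilde O(J^{4/m}n^{-1/(2m+4)}+Jn^{-1/2})$ on a mixture of $J$ uniform $m$-dimensional balls in $\mathbb R^d$. For concentric components, we determine the worst-case gap up to one logarithm, jointly in the sample size, the number of components and the step size. As $J$ grows, the rate passes through three regimes. The first depends on $m$, the last depends on $d$ and is free of $J$, and the middle one involves both dimensions. The upper bound allows curved semialgebraic cones as components, with an arbitrary distribution of directions. It requires only that the data be spread along each line through the center. Uniform balls in random subspaces attain all three regimes.

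## 1 Introduction

When does low-dimensional structure keep an overparameterized network from memorizing its data? Gradient descent (GD) with step size $\eta$ is observed to hold the top Hessian eigenvalue near or below $2/\eta$ [7]. Liang, Cloninger, Parhi and Wang [10] showed that the strength of this constraint depends on the inputs. It permits interpolation on a sphere. On a mixture of $J$ flat $m$-dimensional balls, it forces the gap quoted above (their Theorem 3.10).

That theorem leaves three issues open. It has no matching lower bound. It becomes vacuous once $J$ is a small power of $n$. Its proof projects each neuron onto a subspace, so it does not apply to curved data.

**Contributions.** We address all three issues.

- **Sharp rates for any number of components.** Consider uniform balls in $J$ linear subspaces, with $2\le m<d$ and fixed step size. Up to a factor $\log n$, the worst-case gap is given by the table, where
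$$J_1=n^{\frac{(d-m)(m+3)}{3(m+1)(d+1)}},\qquad J_2=n^{\frac{(d-m)(3d+5)}{3(d+1)^2}}.$$

| Regime | Range | Gap | Example: $m=2$, $d=3$ |
|---|---|---|---|
| Separated | $J\le J_1$ | $J^{\frac2{m+1}}\,n^{-\frac{2(m+3)}{3(m+1)^2}}$ | $J^{2/3}n^{-10/27}$ |
| Crowded | $J_1\le J\le J_2$ | $\big(J\,n^{-\frac{m+3}3}\big)^{\frac2{md+2m+1}}$ | $J^{2/11}n^{-10/33}$ |
| Saturated | $J\ge J_2$ | $n^{-\frac{2(d+3)}{3(d+1)^2}}$ | $n^{-1/4}$ |

  In the example, the bound of [10] is $J^2n^{-1/8}$.

- **Curved components and arbitrary directions.** The same upper bound holds on any union of $J$ semialgebraic cones of dimension $m$ and bounded complexity, whatever the law of the directions (Theorem 3.3). We treat every radial exponent $\alpha>0$. In particular, the radial spectrum of [10, Theorem 3.4] holds with sharp exponents and without isotropy.

**Technical novelty.** For arbitrary directions, the half-space depth regions are unknown convex sets. We cover the trace of a curved cone near the boundary of *any* symmetric convex body by $O(h^{-(m-1)/2})$ cells at relative distance $h$ from the boundary. This one count controls both the mass of the shallow region and the complexity of the deep region. Components that cross the same ambient cell must share one stability budget. This sharing produces the crowded regime, which a component-by-component analysis cannot detect.

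**Related work.** The function-space study of stable ReLU networks was developed in [11, 15, 16, 19], and extended to convolutional networks in [12]. The closest work is [10]. We take from it the split into deep and shallow regions, and from [10, 11] the use of boundary caps in lower bounds.

Our cells are versions of Macbeath regions [3]. For a full-dimensional body, their optimal count is due to Arya et al. [2], whose idea of pairing primal and dual volumes we reuse. Yang and Shi [22] recently applied cap coverings to ReLU approximation on convex bodies. The combination of small diameter with few crossings in Lemma D.1 comes from Matoušek [13]; see also [20, 21].

**Scope of analysis.** As in [10], the bounds concern the whole set of parameters satisfying the curvature constraint, at any width. We do not claim that GD reaches the networks used in the lower bound.

## 2 Preliminaries and Notations

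**Network, data, and loss.** Let $\phi(t)=\max\{t,0\}$ and
$$f_\theta(x)=\sum_k v_k\phi(\ell_k(x))+\beta,\qquad \ell_k(x)=w_k\cdot x-b_k,$$
where $x\in\mathbb R^d$, $d\ge2$, and the width is finite but unrestricted. The pairs $(x_i,y_i)_{i\le n}$ are i.i.d., with $|y_i|\le M$ and $M\ge1$. We write $P$ and $P_n$ for population and sample averages. The training loss is $\mathcal L=\frac12P_n(f_\theta-y)^2$.

**Below the edge of stability.** The set $\Theta_{\rm BEoS}$ consists of the parameters with $\lambda_{\max}(\nabla^2\mathcal L)\le2/\eta$. As usual, we require that no training input lie on an activation boundary, so that the Hessian exists.

**Generalization gap.** Let $\bar f$ be $f$ clipped to $[-M,M]$, and set
$$\mathrm{Gap}(f)=\tfrac12\big|(P-P_n)(f-y)^2\big|,\qquad \mathcal G=\sup_{\theta\in\Theta_{\rm BEoS}}\mathrm{Gap}(\bar f_\theta),\qquad \Lambda=\max\Big\{1,\frac1{\eta M}\Big\}.$$
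An upper bound on $\mathcal G$ covers the networks bounded by $M$ that are studied in [10]. Our lower bound uses only such networks. Expectations of suprema are outer expectations.

**Cones.** A set has *complexity* at most $\Delta$ if it is a Boolean combination of at most $\Delta$ polynomial inequalities of degree at most $\Delta$. A *cone* is such a set that is closed under multiplication by real scalars. Linear subspaces and the matrices of rank at most a given number are examples.

Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,\asymp$ depend only on $d$, $\Delta$, and the parameters $\alpha,A$ below. They never depend on $n,J,\eta$ or $M$.

## 3 Shared Stability Budgets and Generalization Bounds

**Assumption 3.1 (Radially spread data).** Let $\Sigma_1,\dots,\Sigma_J\subset\mathbb R^d$ be cones of dimension at most $m$ and complexity at most $\Delta$, where $1\le m\le d$. The input is $X=\rho Z$. The vector $Z$ has an arbitrary law on $\bigcup_j\Sigma_j$, and the scalar $\rho\in[-1,1]$ satisfies, for both signs,
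$$A^{-1}h^\alpha\le \mathbb P(\pm\rho>1-h\mid Z)\le Ah^\alpha\qquad(0<h\le1).$$

With $\alpha=1$, this includes mixtures of uniform laws on centered balls or symmetric star bodies in subspaces. It also includes mixtures of centered low-rank Gaussians. The Beta-radial laws of [10] are the case $J=1$, $m=d$, with $Z$ uniform on the sphere.

**Definition 3.2 (Rate function).** For $0<h\le1$, put
$$L(h)=\min\{Jh^{-\frac{m-1}2},\,h^{-\frac{d-1}2}\},\qquad \kappa(h)=\max\{1,\,Jh^{\frac{d-m}2}\},$$
$$T(h)=\frac{h^\alpha}{L(h)},\qquad B(h)=\frac\Lambda{T(h)},\qquad N(h)=\min\Big\{\kappa^{\frac3{m+3}}B^{\frac{2m}{m+3}},\;B^{\frac{2d}{d+3}}\Big\}.$$
With $n_*(h)=N(h)/T(h)$, define
$$\mathcal R_n=\int_0^1\min\Big\{1,\sqrt{n_*(h)/n}\Big\}\,h^{\alpha-1}\,dh .$$

Informally, the data at distance $h$ from the boundary occupy $L$ caps. Each cap has mass $T$ and meets $\kappa$ components. Stability allows a local path norm $B$, which suffices to fit $N$ labels per cap. The layer can therefore be memorized until the sample size reaches $n_*(h)$.

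### 3.1 Adaptation to Curved Low-Dimensional Structure

**Theorem 3.3 (Upper bound).** Under Assumption 3.1, for every label law on $[-M,M]$,
$$\mathbb E\,\mathcal G\lesssim M^2\,\mathcal R_n\log(2n).$$
With probability at least $1-\delta-Ce^{-cn^{1/3}}$, the same bound holds for $\mathcal G$ with the additional term $M^2\sqrt{\log(1/\delta)/n}$.

**Sketch proof.** At each dyadic scale $h$ we construct a convex set $K_h$ of depth $\gtrsim T(h)$ such that $(1-h)K_h$ misses mass $O(h^\alpha)$. The data in $(1-h)K_h$ split into about $L$ groups, each meeting about $\kappa$ cones on average. On each group the network has local path norm $O(MB)$, and hence effective dimension about $N$. Summing over scales gives $\mathcal R_n$. The full proof is in Appendices B–D.

### 3.2 A Matching Lower Bound

**Theorem 3.4 (Lower bound).** Let $\eta M\le1$. Suppose that $|X|\le1$ has a density between $A^{-1}(1-t)^{\alpha-1}$ and $A(1-t)^{\alpha-1}$ on $[\frac12,1)$. Suppose also that $X/|X|$ is independent of $|X|$ and that its law $\nu$ satisfies
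$$(\nu\otimes\nu)\{|z-z'|\le\varepsilon\}\le A\max\{\varepsilon^{m-1}/J,\ \varepsilon^{d-1}\}\qquad(\varepsilon>0).\tag{1}$$
Then, for independent uniform labels $\pm\sigma M$ with a constant $\sigma\in(0,1]$,
$$\mathbb E\,\mathcal G\gtrsim M^2\,\mathcal R_n .$$
This remains true if the supremum is restricted to networks bounded by $M$ on the unit ball. If $\nu$ is random and (1) holds in expectation, the conclusion holds on average over $\nu$.

**Sketch proof.** In every boundary cap we place small bumps whose signs follow the local label majority. Each bump uses only neurons that fire inside the cap. The random signs cause cancellation in the path norm, and a Schur test controls the Hessian across all scales. See Appendix E.

For an equal mixture of unit balls in $J$ independent uniformly random subspaces, (1) holds in expectation. Indeed, two samples share a component with probability $1/J$, and otherwise their directions are independent and uniform on $\mathbb S^{d-1}$. Thus Theorem 3.3 is sharp, up to its logarithm, already within the model of [10].

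Condition (1) with $J=1$ holds for *every* mixture of centered unit $m$-balls. It also holds, with a suitable $A$, for the volume measure on any compact smooth $(m-1)$-dimensional submanifold of the sphere. So the two theorems identify the exponent of $n$ for each fixed mixture of balls, and for each symmetric semialgebraic manifold of directions.

### 3.3 Three Regimes

Write $a_s=\alpha+(s-1)/2$.

**Corollary 3.5.** If $m\ge3$, or if $m=2$ and $\alpha<9/2$, then
$$\mathcal R_n\asymp\min\Bigg\{1,\ \Big(\frac{J^{3(m+1)}\Lambda^{2m}}{n^{m+3}}\Big)^{\frac{\alpha}{3(m+1)a_m}},\ \Big(\frac{J^{3}\Lambda^{2m}}{n^{m+3}}\Big)^{\frac{\alpha}{3(ma_d+a_m)}},\ \Big(\frac{\Lambda^{2d}}{n^{d+3}}\Big)^{\frac{\alpha}{3(d+1)a_d}}\Bigg\}.$$

The table in Section 1 is the case $\alpha=1$.

Taking $J=1$ and $m=d\ge3$ gives the exponent $\frac{2\alpha(d+3)}{3(d+1)(2\alpha+d-1)}$ for *every* law of $Z$. This exceeds both exponents of [10, Theorem 3.4], which assumes isotropy. By Theorem 3.4, isotropic directions are a worst case.

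Theorem 3.10 of [10] also permits balls with different centers. The separated-regime bound extends to that setting, with no dependence on $d$.

**Corollary 3.6.** For any mixture of uniform laws on $J$ balls in $m$-dimensional affine subspaces,
$$\mathbb E\,\mathcal G\le C_mM^2\log(2n)\,(J\tau)^b,\qquad \tau=\Lambda^{\frac{2m}{3(m+1)}}n^{-\frac{m+3}{3(m+1)}},\quad b=\min\Big\{\frac2{m+1},\frac34\Big\}.$$

## 4 Discussion and Further Questions

Adaptation to intrinsic dimension does not require flat components. It persists on curved data, weakens as components crowd into common caps, and ends when they fill those caps at the resolution that stability permits.

**Limitations.** A factor $\log(2n)$ separates the two theorems, and their constants depend on $d$. The three regimes concern components with a common center. Radial spread cannot simply be omitted, since even data on a circle admit flat interpolants [10, Theorem 3.6].

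**Further questions.** What is the correct logarithmic factor in the crowded regime? Can a smoothness condition replace the semialgebraic hypothesis?

## A Tools from the Literature

Besides textbook convexity and empirical process theory, we use five results.

**(F1) Parametrization [6, 8].** A semialgebraic subset of $[-1,1]^d$ of dimension at most $s$ is the union of at most $C$ images of $C^2$ maps $(0,1)^s\to\mathbb R^d$ whose first and second partial derivatives are bounded by $1$. The constant depends only on $d$ and the complexity.

**(F2) Sign patterns [4].** On a semialgebraic set of dimension at most $m$, any $p\ge1$ affine functions realize at most $Cp^m$ sign patterns, with $C$ depending only on $d$ and the complexity. The result is stated for varieties, and such a set lies in a variety of the same dimension and bounded degree.

**(F3) Packing [9; 14, §5.3].** Suppose a finite family of measurable sets has at most $C_0p^m$ traces on any $p$ points. Under any probability measure, a subfamily whose pairwise symmetric differences have measure at least $\varepsilon$ has at most $C(C_0,m)\varepsilon^{-m}$ members. The version for general measures follows from the one for counting measure by repeating points.

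**(F4) Covering [9].** A $[-1,1]$-valued class of pseudo-dimension at most $p$ has $L^2(Q)$ metric entropy at most $Cp\log(2/\varepsilon)$, for $p\ge1$, $\varepsilon\le1$ and every probability measure $Q$.

**(F5) Relative deviations [1].** With probability at least $1-4(2n+1)^{d+1}e^{-n\varepsilon^2/4}$, every closed half-space $H$ satisfies $P(H)-P_n(H)\le\varepsilon\sqrt{P(H)}$.

## B Local Regularity from Stability

The network is affine in $(v_k)$ and, at the training inputs, locally affine in $(b_k)$. The corresponding diagonal blocks of the Hessian therefore contain no residual term. With $\lambda=2/\eta$, every $\theta\in\Theta_{\rm BEoS}$ satisfies, for all vectors $c$,
$$P_n\Big(\sum_kc_k\phi(\ell_k)\Big)^2\le\lambda|c|^2,\qquad P_n\Big(\sum_kc_kv_k\mathbf 1\{\ell_k>0\}\Big)^2\le\lambda|c|^2.\tag{2}$$
The upper bound uses stability only through (2). Put $F_\theta=\sum_k|v_k|\phi(\ell_k)$.

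**Lemma B.1.** If every closed half-space containing $x$ has empirical mass at least $t>0$, then $F_\theta(x)\le(d+1)^{3/2}\lambda/t$.

*Proof.* After deleting fewer than $nt$ inputs, $x$ remains in the convex hull of the rest. Apply Carathéodory's theorem repeatedly, as in [5]. This gives $p\ge nt/(d+1)$ disjoint subsamples, each of size at most $d+1$ and each containing $x$ in its convex hull.

The function $G(z)=\sum_k\phi(\ell_k(x))\phi(\ell_k(z))$ is convex, so it is at least $G(x)$ somewhere in each subsample. By (2), $(p/n)G(x)^2\le\lambda G(x)$.

Next let $H(z)=\sum_{k:\ell_k(x)>0}v_k^2\mathbf 1\{\ell_k(z)>0\}$. A neuron active at $x$ is active somewhere in each subsample, so the sum of $H$ over each subsample is at least $H(x)$. By (2), $\frac{p}{n(d+1)}H(x)^2\le\lambda H(x)$.

Finally, $F_\theta(x)\le\sqrt{G(x)H(x)}$ by Cauchy–Schwarz. ∎

Write $\phi_\vartheta(\zeta)=\phi(\vartheta\cdot(\zeta,1))$ for $|\vartheta|\le1$. Let $\mathcal V(B)$ consist of the sums of an affine function and a finite combination $\sum c_k\phi_{\vartheta_k}$ with $\sum|c_k|\le B$.

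**Lemma B.2.** Let $x_0$ be interior to a convex body $K$, and put $\mathcal M=(K-x_0)\cap(x_0-K)$. There are affine coordinates in which $x_0+\frac12\mathcal M$ lies in the unit ball and the following holds. If $F_\theta\le MB$ on $K$, then $f_\theta/M$ agrees on $x_0+\frac12\mathcal M$ with an element of $\mathcal V(CB)$.

*Proof.* By John's theorem, choose coordinates centered at $x_0$ in which $\mathcal M$ lies between the balls of radii $d^{-1/2}$ and $1$. Let $o_k=\max_{z\in\mathcal M}w_k\cdot z$. Neurons with $|\ell_k(x_0)|>o_k/2$ are affine on $x_0+\frac12\mathcal M$.

Each remaining $\ell_k$ has coefficient norm at most $Co_k$ in the new coordinates. It is at least $o_k/4$ on the copy of $x_0+\mathcal M$ shrunk by the factor $\frac18$ toward a maximizer of $\ell_k$. Averaging $F_\theta$ over $x_0+\mathcal M\subset K$ gives $\sum|v_k|o_k\le4\cdot8^dMB$, where the sum runs over these neurons. ∎

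## C The Geometry of Deep Regions

### C.1 Covering a cone inside a convex body

**Lemma C.1.** Let $g(t)=g_0(t)+|t|^2$, where $g_0$ is convex and $C$-Lipschitz on $\mathbb R^s$. For $0<\delta\le1$, put
$$\mathcal N_t=\{v:g(t+v)+g(t-v)-2g(t)\le\delta\}.$$
Then $(0,1)^s$ is the union of $O(\delta^{-s/2})$ sets $S$ such that $6(t'-t)\in\mathcal N_t$ for all $t,t'\in S$.

*Proof.* Each $\mathcal N_t$ is a symmetric convex body inside the ball of radius $\sqrt\delta$. When working at a fixed $t$, we may subtract a supporting affine function so that $g\ge g(t)=0$.

*Covering.* With this normalization, $g\le\delta/2$ on $t+\frac12\mathcal N_t$. Hence $t'\in t+\frac14\mathcal N_t$ implies $\frac14\mathcal N_t\subset\mathcal N_{t'}$. Applying this in both directions gives
$$t'\in t+\tfrac1{16}\mathcal N_t\quad\Longrightarrow\quad\tfrac14\mathcal N_t\subset\mathcal N_{t'}\subset4\mathcal N_t.\tag{3}$$

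Put $\varepsilon=10^{-4}$. Choose a maximal disjoint family of sets $t_i+\varepsilon\mathcal N_{t_i}$ with centers in the cube. Let $S_i$ consist of the points $t$ of the cube for which $t+\varepsilon\mathcal N_t$ meets the $i$-th set. The $S_i$ cover the cube.

For $t\in S_i$, (3) shows that $\mathcal N_t$ and $\mathcal N_{t_i}$ agree up to a factor $16$. Thus $t,t'\in S_i$ implies $t'-t\in34\varepsilon\mathcal N_{t_i}\subset544\varepsilon\mathcal N_t\subset\frac16\mathcal N_t$. By disjointness and (3), the number of sets is at most $C\int_{[-1,2]^s}|\mathcal N_t|^{-1}dt$.

*Counting.* Let
$$\partial_\delta g(t)=\{\xi: g(t+v)\ge g(t)+\xi\cdot v-\delta\text{ for all }v\}.$$
Normalize at $t$ and put $Q=\{v:g(t+v)\le\delta/2\}$. Then $Q\cap-Q\subset\mathcal N_t$, and convexity gives $\frac\delta2Q^\circ\subset\partial_\delta g(t)$. The polar of $Q\cap-Q$ lies in $Q^\circ-Q^\circ$, whose volume is at most $C|Q^\circ|$. By John's theorem, the volume product of a symmetric body is bounded below. Therefore
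$$|\mathcal N_t|\,|\partial_\delta g(t)|\gtrsim\delta^s.$$

The set $\Gamma=\{(t,\xi):t\in[-1,2]^s,\ \xi\in\partial_\delta g(t)\}$ lies in a ball of radius $C$. Any two of its points satisfy $(\xi-\xi')\cdot(t-t')\ge-2\delta$. If also $t+\xi=t'+\xi'$, then $|t-t'|^2\le2\delta$. In Minty's coordinates $(t,t+\xi)$, Fubini's theorem gives $|\Gamma|\lesssim\delta^{s/2}$. The count is thus at most $C\delta^{-s}|\Gamma|\lesssim\delta^{-s/2}$. ∎

Let $K=-K$ be a convex body with norm $\|\cdot\|$. Call a set $S$ a *cell* if $x\pm5(x'-x)\in K$ for all $x,x'\in S$. Equivalently,
$$|u\cdot(x'-x)|\le\tfrac15(1-u\cdot x)\qquad(x,x'\in S,\ u\in K^\circ).\tag{4}$$

**Lemma C.2.** Let $\Sigma$ be a cone of dimension at most $m$ and bounded complexity, and let $h\in\{\frac12,\frac14,\dots\}$. The band $\{x\in\Sigma:1-2h\le\|x\|\le1-h\}$ is covered by $Ch^{-(m-1)/2}$ cells, with $C$ independent of $K$.

*Proof.* Linear changes of coordinates preserve complexity, so assume $|x|\le\|x\|\le\sqrt d|x|$. For $h=\frac12$, partition $\frac12K$ into $O(1)$ sets of $\|\cdot\|$-diameter at most $\frac1{10}$.

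Let $h\le\frac14$, $s=m-1$, and $\delta=ch$ for a small constant $c$. By (F1), it suffices to treat the directions in the image of one map $\gamma:(0,1)^s\to\Sigma\cap\mathbb S^{d-1}$. If $s=0$, cut the band into intervals of length $\delta$. Otherwise define, on $\mathbb R^s$,
$$g_0(t)=\sup_{t'\in(0,1)^s}\Big\{\|\gamma(t')+D\gamma(t')(t-t')\|+C_0\big(|t|^2-|t-t'|^2\big)\Big\}.$$
This function is convex and Lipschitz. For $C_0$ large, Taylor's formula shows that it equals $\|\gamma(t)\|+C_0|t|^2$ on the cube. Taking $t'=t$ in the supremum at $t\pm v$ gives, for $t$ in the cube,
$$\|\gamma(t)+D\gamma(t)v\|+\|\gamma(t)-D\gamma(t)v\|-2\|\gamma(t)\|\le g_0(t+v)+g_0(t-v)-2g_0(t).$$

Take a set $S$ from Lemma C.1 and $t,t'\in S$. Put $p=\gamma(t)$ and $e=\gamma(t')-\gamma(t)$. Then $|t'-t|\le\sqrt\delta$ and $e=D\gamma(t)(t'-t)+O(\delta)$, so
$$\|p+6e\|+\|p-6e\|-2\|p\|\le C\delta.$$
Choose $u\in K^\circ$ with $u\cdot p=\|p\|$. Convexity gives
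$$0\le\|p+be\|-u\cdot(p+be)\le C\delta\qquad(|b|\le6).\tag{5}$$

Split $[1-2h,1-h]$ into $O(1)$ intervals $I$ of length at most $\delta$. We claim that the positive multiples of $\gamma(S)$ with norm in $I$ form a cell.

Let $x=\mu p$ and $x'=\mu'(p+e)$ be two such points. Since $\mu'/\mu=1+O(\sqrt\delta)$, we can write $x\pm5(x'-x)=\mu''(p+be)$ with $0<\mu''\le2$ and $|b|\le6$. By (5), $u\cdot x'=\|x'\|+O(\delta)=u\cdot x+O(\delta)$. A second use of (5) gives
$$\|x\pm5(x'-x)\|\le\|x\|+C\delta\le1$$
when $c$ is small. ∎

### C.2 Deep sets carry most of the mass

**Lemma C.3.** Under Assumption 3.1, for each dyadic $h\le\frac12$ there is a compact convex set $K_h=-K_h$ such that:

1. every closed half-space meeting $K_h$ has probability at least $cT(h)$;
2. $\mathbb P(X\notin(1-h)K_h)\le Ch^\alpha$.

*Proof.* Let $\mathcal W=\{w:\mathbb P(|w\cdot X|>1)\le T(h)\}$. This set is closed and symmetric, and it contains a neighborhood of $0$. Put $K_h=\mathcal W^\circ$.

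*Part 1.* Fix $x\in K_h$ and consider the half-space $\{z:w\cdot z\ge w\cdot x\}$. If $w\cdot x\le0$, its mass is at least $1/A$. Otherwise scale so that $w\cdot x=1$. For $a>1$ we have $aw\notin\mathcal W$. The two tails of $\rho$ are comparable, so $\mathbb P(w\cdot X>1/a)\ge T/(1+A^2)$. Now let $a\downarrow1$.

*Part 2.* Replace $\mathcal W$ by its intersection with a large closed ball. Its polar $K$ is then a convex body, and these bodies decrease to $K_h$. It suffices to prove the bound uniformly for them.

Each $u\in K^\circ$ is a convex combination of $d+1$ elements of $\mathcal W$. Hence $\mathbb P(u\cdot X>1)\le(d+1)T$.

Apply Lemma C.2 either to the cones $\Sigma_j$ or to $\mathbb R^d$. The set $\{x\in\bigcup_j\Sigma_j:\|x\|=1-h\}$ is then a union of $CL(h)$ cells. In each cell choose a point $x$ and $u\in K^\circ$ with $u\cdot x=1-h$. By (4), $u\cdot x'\ge1-\frac65h\ge(1-h)^2$ throughout the cell. By homogeneity, one of the chosen functionals satisfies $u\cdot X\ge(1-h)\|X\|$. Therefore
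$$\mathbb P\big(\|X\|>(1-h)^{-1}\big)\lesssim LT=h^\alpha.$$

For $a\ge0$ we have $(1-(1-h)a)_+\le(1-\frac a{1-h})_++2h$. Condition on $Z\ne0$, take $a=1/\|Z\|$, and use the tail bounds on $\rho$. This gives
$$\mathbb P(\|X\|>1-h)\lesssim\mathbb P\big(\|X\|>(1-h)^{-1}\big)+h^\alpha\lesssim h^\alpha.\qquad∎$$

## D Generalization Upper Bound: Unions of Cones

### D.1 Local complexity

**Lemma D.1.** Let $Q$ be a finite measure whose finite support $S$ lies in the unit ball and in a set of dimension at most $m$ and bounded complexity. For $r\ge1$, there is a subspace $V\subset L^2(Q)$ with $\dim V\le Cr^m$ and
$$\operatorname{dist}(\phi_\vartheta,V)^2\le Cr^{-3}Q(S)\qquad\text{for all }|\vartheta|\le1.$$

*Proof.* First fix a probability law $\pi$ for $\vartheta$. Let $\pi_0$ be the law of a half-space with uniform unit normal and uniform offset in $[-1,1]$. It separates $\zeta$ from $\zeta'$ with probability $c|\zeta-\zeta'|$.

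Measure the distance between two points of $S$ by the probability that a half-space drawn from $(\pi+\pi_0)/2$ contains exactly one of them. By (F2) and (F3), $S$ splits into $O(r^m)$ clusters of radius $1/r$. A point $\zeta$ and its center $\zeta_0$ satisfy $|\zeta-\zeta_0|\le C/r$, and $\pi$ separates them with probability at most $2/r$.

On each cluster, approximate $\phi_\vartheta(\zeta)$ by the affine function $\mathbf 1\{\vartheta\cdot(\zeta_0,1)>0\}\,\vartheta\cdot(\zeta,1)$. The error vanishes unless $\vartheta$ separates the two points, in which case it is at most $C/r$. So the projection $\Pi$ onto clusterwise affine functions has rank at most $Cr^m$ and satisfies
$$\mathbb E_\pi\langle\phi_\vartheta,(I-\Pi)\phi_\vartheta\rangle\le Cr^{-3}Q(S).$$

Apply the minimax theorem to the compact convex sets $\{0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi\le Cr^m\}$ and $\operatorname{conv}\{\phi_\vartheta\otimes\phi_\vartheta\}$. It gives a single operator $\Pi$ for which the bound holds at every $\vartheta$. Let $V$ be spanned by its eigenvectors with eigenvalue at least $\frac12$. Then $\dim V\le2\operatorname{tr}\Pi$, and the projection onto $V^\perp$ is at most $2(I-\Pi)$. ∎

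**Lemma D.2.** Let $\zeta_1,\dots,\zeta_p$ lie in the unit ball and in a union of $\kappa$ sets of dimension at most $m$ and bounded complexity. For $B\ge1$ and independent uniform signs $\epsilon_i$,
$$\mathbb E\sup_{f\in\mathcal V(B)}\Big|\sum_i\epsilon_i\operatorname{clip}_{[-1,1]}f(\zeta_i)\Big|\lesssim\Big(p\,\kappa^{\frac3{m+3}}B^{\frac{2m}{m+3}}\log(2B)\Big)^{1/2}.$$

*Proof.* Work in $L^2$ of the uniform law on the points. Fix $\varepsilon\le1$ and put $D=B/\varepsilon$.

If $D^2\ge\kappa$, set $r=(D^2/\kappa)^{1/(m+3)}$. Assign each point to one of the $\kappa$ sets, apply Lemma D.1 to each part, and let $V$ be the sum of the resulting spaces and the affine functions. If $D^2<\kappa$, set $r=1$ and let $V$ be the affine functions. In both cases every $\phi_\vartheta$ is within $Cr^{-3/2}$ of $V$, and
$$\dim V+D^2r^{-3}\lesssim\kappa^{\frac3{m+3}}D^{\frac{2m}{m+3}}.$$

Let $\Pi$ be the projection onto $V$. By Maurey's sampling argument [18], $(I-\Pi)f$ is within $\varepsilon$ of an average of $s=\lceil CD^2r^{-3}\rceil$ functions $\pm B(I-\Pi)\phi_\vartheta$. Rounding each $\vartheta$ to a $1/D$-net costs $O(\varepsilon)$ and leaves at most $(CD)^{(d+1)s}$ possible averages $e$.

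For each $e$, the class $\operatorname{clip}(V+e)$ has pseudo-dimension at most $\dim V$. By (F4), the clipped class has metric entropy $O\big(\kappa^{3/(m+3)}D^{2m/(m+3)}\log(2D)\big)$ at scale $C\varepsilon$. Since $2m/(m+3)<2$, Dudley's integral converges and gives the claim. ∎

### D.2 Proof of Theorem 3.3

Considering the cases $Jh^{(d-m)/2}\le1$ and $Jh^{(d-m)/2}\ge1$ separately gives
$$n_*(h)=\min\Bigg\{\Big(\frac{J^{3(m+1)}\Lambda^{2m}}{h^{3(m+1)a_m}}\Big)^{\frac1{m+3}},\ \Big(\frac{J^3\Lambda^{2m}}{h^{3(ma_d+a_m)}}\Big)^{\frac1{m+3}},\ \Big(\frac{\Lambda^{2d}}{h^{3(d+1)a_d}}\Big)^{\frac1{d+3}}\Bigg\}.\tag{6}$$
Thus $n_*\ge1$ is decreasing and changes by a bounded factor when $h$ doubles. Consequently
$$\mathcal R_n\asymp\sum_{h\text{ dyadic}}h^\alpha\min\{1,\sqrt{n_*(h)/n}\}\gtrsim n^{-1/2}.\tag{7}$$

Let $\mathcal H$ be the set of dyadic $h\le\frac12$ with $n_*(h)\le n$. If it is empty, then $\mathcal R_n\asymp1$ and the theorem is trivial. For $h\in\mathcal H$ we have $n\ge B^{1/2}/T$. Hence $T\ge n^{-2/3}$ and $B\le n^2$. Since $T\le h^\alpha$, also $\log(1/h)\lesssim\log(2n)$.

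**A deterministic class.** By (F5), outside an event of probability $Ce^{-cn^{1/3}}$, every closed half-space of mass at least $cn^{-2/3}$ keeps half its mass in the sample. Lemmas B.1 and C.3 then place every BEoS network in
$$\mathcal F=\{f_\theta:\ F_\theta\le CMB(h)\text{ on }K_h\text{ for all }h\in\mathcal H\}.$$
The exceptional probability is $O(n^{-1/2})$. By symmetrization, contraction and McDiarmid's inequality, both assertions of the theorem follow from
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1{nM}\sum_i\epsilon_i\bar f(x_i)\Big|\lesssim\mathcal R_n\log(2n).\tag{8}$$

**Layers.** Assign each input to the largest $h\in\mathcal H$ for which it lies in $(1-h)K_h$. By Lemma C.3, layer $h$ has mass $O(h^\alpha)$. The unassigned inputs have mass $O((\min\mathcal H)^\alpha)=O(\mathcal R_n)$, which bounds their contribution to (8).

**Groups.** Fix $h\in\mathcal H$ and work in the linear span of $K_h$. Intersecting the cones with this span keeps their complexity bounded. Sum Lemma C.2 over the $O(\log 2n)$ bands that make up $(1-h)K_h$. We obtain:

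- $O(\kappa L\log 2n)$ *component cells*, each inside one cone, that cover $(1-h)K_h\cap\bigcup_j\Sigma_j$. Here we used $\kappa L=Jh^{-(m-1)/2}$.
- $O(h^{-(d-1)/2}\log2n)$ *ambient cells* that cover $(1-h)K_h$.

Attach each component cell to one ambient cell that it meets. The component cells attached to the same ambient cell form a *group*. There are $O(L\log2n)$ nonempty groups.

Choose $x_0$ in the ambient cell of a group. For $x$ in the group, apply (4) twice, through a common point of the two cells. This gives
$$|u\cdot(x-x_0)|\le\tfrac{11}{25}(1-u\cdot x_0)\qquad(u\in K_h^\circ).$$
So the group lies in the set $x_0+\frac12\mathcal M$ of Lemma B.2. On it, $f/M\in\mathcal V(CB)$ for all $f\in\mathcal F$.

**Summation.** Let group $G$ consist of $\kappa_G$ component cells, and put
$$N_G=\min\Big\{\kappa_G^{\frac3{m+3}}B^{\frac{2m}{m+3}},\,B^{\frac{2d}{d+3}}\Big\}.$$
Hölder's inequality and the two counts give $\sum_GN_G\lesssim LN\log(2n)$.

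Assign each input of the layer to one group containing it, and let $p_G$ be the number assigned to $G$. Apply Lemma D.2 with parameters $(\kappa_G,m)$ and with $(1,d)$. The layer contributes to (8) at most
$$\frac Cn\,\mathbb E\sum_G\sqrt{p_GN_G\log(2n)}\lesssim\log(2n)\sqrt{\frac{h^\alpha LN}n}=\log(2n)\,h^\alpha\sqrt{\frac{n_*(h)}n}.$$
Summing over $\mathcal H$ and using (7) proves (8). ∎

### D.3 Proofs of the corollaries

*Corollary 3.5.* The smallest power of $1/h$ in (6) is $3(m+1)a_m/(m+3)$. Under the stated hypothesis it exceeds $2\alpha$. The sum (7) therefore decays geometrically on both sides of the point $h_*$ where (6) equals $n$, and $\mathcal R_n\asymp\min\{1,h_*\}^\alpha$. Solving for $h_*$ gives the formula. ∎

*Corollary 3.6.* Assume $J\tau\le1$, since otherwise the bound is trivial. Put $\gamma=\frac{3(m+1)}{2(m+3)}$. For a single ball, the first term of (6) gives
$$\mathcal R_n\le\int_0^1\min\{1,(\tau h^{-(m+1)/2})^\gamma\}\,dh\le C_m\tau^b.$$

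Condition on the component labels, and let $n_j$ be the size of the $j$-th subsample. That subsample satisfies (2) with $\lambda n/n_j$ in place of $\lambda$. These inequalities are unchanged when we pass to affine coordinates on the ball's own subspace.

Apply Theorem 3.3 there, in ambient dimension $\max\{m,2\}$. The parameter $\tau$ becomes $\tau n/n_j$. By concavity,
$$\sum_{j:n_j>0}\frac{n_j}n\Big(\frac{\tau n}{n_j}\Big)^b\le(J\tau)^b.$$
Replacing the empirical mixture weights by the true ones costs $O(M^2\sqrt{J/n})$ in expectation. Finally, $\sqrt{J/n}\le(J\tau)^\gamma\le(J\tau)^b$. ∎

## E Generalization Gap Lower Bound via Localized Bumps

Rotating the inputs does not change the law of $\mathcal G$. We may therefore rotate $\nu$ by an independent uniformly random orthogonal map. Then $x_1$ has an isotropic marginal. Given $x_1$, the direction of $x_2$ is within $\varepsilon$ of that of $x_1$ with probability at most $A\,\omega(\varepsilon)$, where
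$$\omega(\varepsilon)=\max\{\varepsilon^{m-1}/J,\ \varepsilon^{d-1}\}.$$
The radius of $x_2$ is independent of both directions and of $|x_1|$. Note that $T(h)=h^\alpha\omega(\sqrt h)$.

### E.1 Construction of the networks

**Caps.** Use the dyadic scales $h\le\frac1{16}$ with $nT(h)\ge T(\frac1{16})$. Since $T(\frac1{16})\asymp1$, these scales satisfy $nT\gtrsim1$. At the smallest of them, $n_*\ge1/T\gtrsim n$. They therefore account for a constant fraction of the sum (7).

At each scale take a maximal $\sqrt h$-separated set of unit vectors $u$. It has $\asymp h^{-(d-1)/2}$ elements. In this appendix, $j$ indexes the pairs $(h,u)$, and $T_j,B_j$ denote $T(h),B(h)$. With $x^\perp$ the component of $x$ orthogonal to $u$, define
$$\zeta=10\Big(\frac{u\cdot x-1+h}h,\ \frac{x^\perp}{\sqrt h}\Big),\qquad E_j=\{|\zeta|<1\},\qquad U_j=\{|x|\le1:\ u\cdot x>1-4h\}.$$
These sets have three properties.

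- On $E_j$ we have $0.89h<1-|x|<1.1h$ and $|x-u|<\sqrt h/2$. So the sets $E_j$ are disjoint.
- On $U_j$ we have $|\zeta|\le C$, $1-|x|<4h$ and $|x-u|\le\sqrt{8h}$. So the caps of one scale have bounded overlap.
- For $|a|\le1$ and $|t|\le1$, the neuron $\phi((1,a)\cdot\zeta-t)$ vanishes on the unit ball outside $U_j$. Indeed, with $s=(1-u\cdot x)/h$, activity forces $s-\sqrt{2s}<1.1$, and hence $s<4$.

**A bump made of such neurons.** We superpose ridge functions as in Radon inversion [17], but over a restricted range of directions. Let $\chi$ be a smooth probability density supported in the unit ball of $\mathbb R^{d-1}$. Let $\psi$ be the $(d+1)$-st derivative of a function in $C_c^\infty(-1,1)$, chosen with $\psi(0)=1$. Put
$$\Psi(\zeta)=\int\chi(a)\,\psi((1,a)\cdot\zeta)\,da.$$
Writing $\zeta=(\zeta_1,\zeta')$, this vanishes when $|\zeta_1|>1+|\zeta'|$. Integrating by parts $d+1$ times in the direction of $\zeta'$ then gives $|\Psi(\zeta)|\le C(1+|\zeta|)^{-d-1}$.

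Fix $r_0\in(0,1]$ with $\Psi\ge\frac34$ on $\{|\zeta|\le r_0\}$. Fix a cubic lattice $\mathcal Z$ of spacing at least $4$, so sparse that
$$\sum_{z\in\mathcal Z\setminus\{0\}}\ \sup_{|\zeta|\le1}|\Psi(\zeta-z)|\le\tfrac14.\tag{9}$$

**Sites.** In cap $j$, take the resolution
$$r=4(B^2/N)^{1/3}=4\max\big\{(B^2/\kappa)^{\frac1{m+3}},\,B^{\frac2{d+3}}\big\}.$$
Then $r\ge4$ and $\min\{\kappa r^m,r^d\}\ge N$. The *sites* of the cap are the sets $\{|r\zeta-z|\le r_0\}$ with $z\in\mathcal Z$ and $|z|\le r/4$. They are disjoint, lie in $E_j$, and fill a constant fraction of it. Hence $x_1$ falls in one of them with probability $\gtrsim h^{\alpha+(d-1)/2}$.

Let $n_z$ be the number of inputs in site $z$, and put
$$\mu_j=P_n\Big[\Big(\frac h{1-|x|}\Big)^{\alpha/2}\mathbf 1_{U_j}\Big].$$
Two points of one site have radii within $Ch/r$ and directions within $C\sqrt h/r$. Thus, when $x_1$ lies in site $z$ of cap $j$,
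$$\mathbb E[n_z\mid x_1]\le1+\frac{Cnh^\alpha}r\,\omega\Big(\frac{\sqrt h}r\Big)\le1+\frac{CnT}{\min\{\kappa r^m,r^d\}}\le1+\frac{CnT}N,$$
$$\mathbb E[\mu_j\mid x_1]\le\frac Cn+Ch^\alpha\omega(\sqrt h)\le CT.$$

For a large constant $C_1$, put $\bar n=C_1(1+nT/N)$, and call cap $j$ *good* if $\mu_j\le C_1T$. Markov's inequality gives
$$\mathbb P\big(j\text{ is good, and }x_1\text{ lies in a site }z\text{ of }j\text{ with }n_z\le\bar n\big)\gtrsim h^{\alpha+\frac{d-1}2}.\tag{10}$$

**The function.** Write $y_i=\sigma M\xi_i$ with independent uniform signs $\xi_i$. Let $s_z$ be the sign of the sum of the $\xi_i$ in site $z$, with ties broken by independent fair coins. Given the inputs, the $s_z$ are independent uniform signs. Define
$$q_z=\sqrt{n_z/\bar n}\;\mathbf 1\{n_z\le\bar n\},\qquad H_j=\sum_zq_zs_z\Psi(r\zeta-z).$$
Since $\psi(s)=\int\psi''(t)\phi(s-t)\,dt$, we have
$$H_j=\iint c_j(a,t)\,\phi((1,a)\cdot\zeta-t)\,dt\,da,\qquad c_j(a,t)=\chi(a)\,r^2\sum_zq_zs_z\,\psi''\big(rt-(1,a)\cdot z\big).$$
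The density $c_j$ is supported in $|a|\le1$, $|t|\le1$.

On a good cap, $\sum_zq_z^2\lesssim n\mu_j/\bar n\lesssim N$. Cauchy–Schwarz in $t$ and orthogonality of the signs give
$$\mathbb E\big[\|c_j\|_1\mid\text{inputs}\big]\le Cr^{3/2}\Big(\sum_zq_z^2\Big)^{1/2}\le C_2B_j.$$
*Retain* cap $j$ if it is good and $\|c_j\|_1\le2C_2B_j$. Given the inputs, each good cap is retained with probability at least $\frac12$. Put
$$H=\sum_{j\text{ retained}}H_j,\qquad f=\sigma MH.$$

### E.2 Proof of Theorem 3.4

**Boundedness.** The decay of $\Psi$ gives $|H_j|\le C$ everywhere. Outside $E_j$ it gives $|H_j|\le C/r\le Ch^{2\alpha/(d+3)}$. The $E_j$ are disjoint, and a point of the unit ball lies in boundedly many $U_j$ per scale. Hence $|H|\le C$ on the ball, and $|f|\le M/2$ there for small $\sigma$.

**Stability.** Replace each integral over $(a,t)$ by a finite sum, moving the integral of $c_j$ over each small box to one node in that box. Choose the nodes so that no input lies on an activation boundary. This does not increase $\|c_j\|_1$, and the resulting networks converge uniformly to $f$ on the ball. It suffices to show that they belong to $\Theta_{\rm BEoS}$.

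Realize each term $c\,\phi(\ell)$ with output weight $\operatorname{sign}(c)|c|^{1/2}$ and preactivation $|c|^{1/2}\ell$. At a training input, the gradient with respect to this neuron's parameters has norm at most $C|c|^{1/2}\mathbf 1_{U_j}$.

For any function $g$ on the sample with $P_ng^2=1$, Cauchy–Schwarz gives
$$\sum_{j\text{ good}}\frac{(P_n|g|\mathbf 1_{U_j})^2}{T_j}\le C_1P_n\Big[g^2\sum_j\Big(\frac{1-|x|}{h_j}\Big)^{\alpha/2}\mathbf 1_{U_j}\Big]\le C.$$
The last step uses bounded overlap and sums a geometric series over the scales $h>(1-|x|)/4$. Counting $1$ for the output bias, we obtain
$$\lambda_{\max}\big(P_n\nabla_\theta f\,\nabla_\theta f^{\mathsf T}\big)=\sup_g|P_n(g\nabla_\theta f)|^2\le1+C\sigma M\sup_g\sum_{j\text{ good}}B_j(P_n|g|\mathbf 1_{U_j})^2\le1+C\sigma M\Lambda.$$

The remaining part of the Hessian is $P_n[(f-y)\nabla_\theta^2f]$. The matrix $\nabla^2_\theta f$ is block diagonal with blocks of norm at most $\sqrt2$, so this part has norm at most $C\sigma M$.

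Since $1\le M\le M\Lambda=1/\eta$, a small constant $\sigma$ makes the top eigenvalue at most $2/\eta$. The same argument applies to $-f$.

**Correlation with the labels.** Condition on the inputs and fix a good cap $j$. Both $H_j$ and the decision to retain it depend only on the signs $s_z$ of its sites with $q_z>0$.

Given those signs, the $\xi_i$ outside these sites have mean zero. Inside site $z$, exchangeability shows that $\xi_i$ has mean $s_ze(n_z)/n_z$, where
$$e(p)=\mathbb E|\xi_1+\dots+\xi_p|\in\big[\sqrt{p/3},\sqrt p\,\big].$$
Use $\Psi\ge\frac34$ for each site's own bump. Bound the other bumps using (9) and $2q_zq_{z'}\le q_z^2+q_{z'}^2$. For every value of the signs, this gives
$$\mathbb E\Big[\sum_i\xi_iH_j(x_i)\ \Big|\ \text{inputs, signs}\Big]\ge\frac{\sqrt3-1}4\sqrt{\bar n}\sum_zq_z^2=\frac{\sqrt3-1}{4\sqrt{\bar n}}\sum_zn_z\mathbf 1\{n_z\le\bar n\}.$$

A good cap is retained with conditional probability at least $\frac12$, and $\bar n\asymp1+n/n_*(h)$. Apply (10), sum over the $\asymp h^{-(d-1)/2}$ caps of each scale, and use (7):
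$$\mathbb E\,P_n(\xi H)\gtrsim\sum_hh^\alpha\min\{1,\sqrt{n_*(h)/n}\}\gtrsim\mathcal R_n.$$

**Conclusion.** The label has constant square, and a fresh label has mean zero and is independent of the input. Hence
$$\tfrac12(P-P_n)(\pm f-y)^2=\tfrac12(P-P_n)f^2\pm P_n(yf).$$
One of $f$ and $-f$ therefore has gap at least $P_n(yf)=\sigma^2M^2P_n(\xi H)$. Both are uniform limits of BEoS networks bounded by $M$ on the unit ball. Taking expectations gives $\mathbb E\,\mathcal G\gtrsim M^2\mathcal R_n$. ∎
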